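# The Greedy Ratio for Metric Dimension and the Hardness of Resolving Restrained Domination

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of resolved node pairs is a natural potential function for finding resolving sets. Zhang and Zhong add it to a domination potential and obtain a logarithmic ratio for a problem that they call Minimum Resolving Restrained Dominating Set. We prove two limits on this approach.

First, the greedy algorithm with the pair potential alone has worst-case ratio $2\ln n-\Theta(\ln\ln n)$. This is the 1996 algorithm of Khuller, Raghavachari and Rosenfeld for metric dimension, so the factor 2 in its analysis is exact.

Second, the logarithmic ratio cannot survive the restraint condition, which Zhang and Zhong's formulation omits. With that condition, there is no $n^{1-\varepsilon}$-approximation unless P = NP. Ratio $O(n/\ln n)$ is achievable, and ratio $o(n/\ln n)$ is impossible under Gap-ETH. For every large fixed maximum degree $\delta$, ratio $\delta+1$ is achievable and ratio $(1/16-\varepsilon)\delta$ is NP-hard. These bounds also hold for Minimum Restrained Dominating Set.

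**Index Terms**— Metric dimension, Greedy algorithm, Restrained domination, Hardness of approximation

## 1 Introduction

Metric Dimension is an NP-hard covering problem on a connected graph $G=(V,E)$ with $n$ nodes. A node $w$ *resolves* a pair $\{u,v\}$ if $dis(w,u)\ne dis(w,v)$. Let $f(S)$ be the number of unordered pairs resolved by at least one node of $S$. The task is to find

$$\min_{S\subseteq V}\Big\{|S| : f(S)=\binom n2\Big\}.$$

Write $\Delta_u f(S)=f(S\cup\{u\})-f(S)$. Algorithm 1 is the classical greedy algorithm (CGA) for this potential.

**Algorithm 1** CGA for Metric Dimension

```
Input:  a connected graph G = (V, E)
Output: a set S that resolves all pairs
1: S ← ∅
2: while some pair is not resolved by S do
3:     add to S a node u with the largest Δ_u f(S)
4: end while
5: return S
```

Three lines of earlier work concern us.

(i): **Greedy resolving sets** [2, 3, 4, 5]. Khuller, Raghavachari and Rosenfeld [2] proved the ratio $2\ln n+O(1)$ for Algorithm 1. Hauptmann, Schmied and Viehmann [3] reached $(1+o(1))\ln n$ with a different potential, due to Berman, DasGupta and Kao [4]. This leaves open whether Algorithm 1 is really worse. For the related Test Set problem, Cui [5] showed that the factor 2 is not tight: the leading constant of the pair-counting greedy algorithm lies between $1.0004609$ and $1.1354$. We know of no earlier graphs on which Algorithm 1 comes near $2\ln n$.

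(ii): **Restrained domination** [7, 8, 9]. A dominating set $D$ is *restrained* if $G-D$ has no isolated node [7]. The minimization problem is APX-complete for maximum degree three [8] and is solvable on several graph classes [9]. We know of no earlier superlogarithmic hardness of approximation for it.

(iii): **Resolving restrained domination** [1, 10]. Monsanto and Rara [10] introduced sets that are both resolving and restrained dominating. Zhang and Zhong [1] state the ratio $1+2\ln(n+1)$ for this problem. Their formulation, however, asks only for a resolving dominating set, and their ratio applies to that relaxation.

We ask whether the factor 2 belongs to the pair potential, and whether a logarithmic ratio is possible for the problem of [10]. Our contributions are the following.

- We show that the worst-case ratio of Algorithm 1 is $2\ln n-\Theta(\ln\ln n)$, with a lower bound that holds for every way of breaking ties (Theorem 1). This result concerns $f$ alone, without the domination term added in [1].
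- For restrained domination, with or without the resolving condition, we give the ratio $O(n/\ln n)$. On split graphs, we exclude the ratio $n^{1-\varepsilon}$ unless P = NP, and the ratio $o(n/\ln n)$ under Gap-ETH (Theorem 2).
- For both problems and every large fixed maximum degree $\delta$, we show that returning all nodes is optimal within a factor $16+o(1)$ unless P = NP (Theorem 3).

## 2 Preliminaries

All graphs to which the problems refer are simple and connected. We write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$. A *split graph* has a partition into a clique and an independent set.

**Definition 1.** (*Restrained domination*). A set $D\subseteq V$ is *restrained dominating* if every node outside $D$ has a neighbor in $D$ and a neighbor outside $D$. It is *resolving restrained dominating* if it also resolves all pairs. We call the two minimization problems RDS and RRDS, and denote their optima by $\gamma_r(G)$ and $\gamma_{Rr}(G)$.

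The set $V$ is feasible for both problems, and $\gamma_r(G)\le\gamma_{Rr}(G)$.

**Definition 2.** (*Set splitting*). An instance is a set $X$ with a list $\mathcal E$ of $M\ge1$ nonempty subsets whose union is $X$. Repetitions are allowed. A set $X_1\subseteq X$ *splits* $e\in\mathcal E$ if $e$ meets both $X_1$ and $X\setminus X_1$. The *value* $\mathrm{val}$ is the minimum, over $X_1$, of the fraction of the list that is not split.

Besides the Chernoff–Hoeffding bounds, we use three known results and one hypothesis.

(i) The greedy algorithm for Set Cover on $u$ elements has ratio at most $\ln u-\ln\ln u+O(1)$ [6].

(ii) For every $\theta>0$, it is NP-hard to distinguish $\mathrm{val}=0$ from $\mathrm{val}\ge 1/8-\theta$ when all listed sets have four elements [13].

(iii) For every $\theta>0$ there is an integer $r$ such that an $r$-regular $\theta$-expander on any given number of nodes can be built in polynomial time [16]. This is a multigraph, with loops allowed, whose normalized adjacency matrix has norm at most $\theta$ on vectors with sum zero.

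(iv) *Gap-ETH* [14, 15] is the following hypothesis. For some $\beta,\eta>0$, no $O(2^{\beta s})$-time algorithm distinguishes satisfiable 3-CNF formulas with $s$ variables and $O(s)$ clauses from those in which every assignment falsifies at least an $\eta$ fraction of the clauses.

## 3 Lower bound for the greedy algorithm

Our graph has $m$ gadgets, each containing a long path. One end of each path resolves all pairs on that path. We add test nodes that resolve a few pairs on every path and are slightly more attractive than these ends. Wiring the tests to the paths takes many auxiliary nodes. The main difficulty is to resolve those nodes cheaply without resolving any pair on a path.

Throughout this section $d$ is a large integer, and

$$L=2^d,\qquad \varepsilon=1/d,\qquad m=d^5,\qquad K=d^9.$$

A set *separates* a pair if it contains exactly one of its members. The tests come from the usual random construction of an integrality gap.

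**Lemma 1.** *There are sets $T_1,\dots,T_K\subseteq\{0,\dots,L-1\}$ and an integer $t= m(2\ln L-O(\ln d))$ such that*

*(i) every pair is separated by at least $(1+3\varepsilon)K/m$ of the sets, and*

*(ii) any $t$ of the sets leave some pair unseparated.*

*Proof.* Put each point into each set independently with probability $p=(1+5\varepsilon)/(2m)$.

(i) The number of sets separating a fixed pair is binomial with mean $\mu=2p(1-p)K\ge d^4$. For large $d$ we have $(1-\varepsilon)\mu\ge(1+3\varepsilon)K/m$. Hence the pair fails with probability at most $e^{-\varepsilon^2\mu/2}\le e^{-d^2/2}$. There are fewer than $4^d$ pairs.

(ii) Let $t=\lfloor \frac{1-p}{p}\ln(L/d^7)\rfloor$. This has the stated form, and $t\le 2d^6$. The number of points outside $t$ fixed sets is binomial with mean $L(1-p)^t\ge d^7$. It is therefore less than two with probability at most $e^{-d^7/8}$. There are at most $K^t\le e^{18d^6\ln d}$ choices of the sets.

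Both failure probabilities tend to zero. $\square$

We now construct the graph $G_d$. Every node has a *level*.

**Level zero.** This level consists of *test nodes* $B=\{b_1,\dots,b_K\}$ and *helpers* $H=\{z\}\cup H_1\cup H_2\cup H_3$, where the parts are disjoint.

- $H_1$ has $O(\ln d)$ nodes. Fix distinct nonempty subsets $\Gamma_1,\dots,\Gamma_m$ of it.
- $H_2=\{e_k,e'_k:1\le k\le d\}$.
- $H_3$ has $O(\ln d)$ nodes. Fix distinct nonempty proper subsets $\kappa_1,\dots,\kappa_K$ of it.

Join $z$ to all other nodes of level zero, and join $b_s$ to all nodes of $\kappa_s$. Note that $g=|H|=O(d)$.

**A template tree.** Take the complete binary tree of height $d$, with leaves $0,\dots,L-1$ from left to right. Replace each edge from height $k$ to height $k-1$ by a path with $2^{k-1}$ edges. Call the vertices of the resulting tree *positions*. There are $dL+1$ positions, and every leaf has depth $L-1$.

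For a position $u$, consider the path from the root to $u$.

- Let $y(u)$ be the number of its edges that come from an edge to a right child.
- Let $R(u)$ be the union of the pairs $\{e_k,e'_k\}$ over the heights $k$ at which it turns right.

Then $y(a)=a$ for every leaf $a$. The set $R(u)$ only grows as $u$ descends, and distinct positions of equal depth have distinct sets $R(u)$.

**The gadgets.** Define the family

$$\mathcal Y=\{\{e\}:e\in H_2\}\cup\{H_3\}\cup\{\kappa_s\cup\{b_s\}:1\le s\le K\}.$$

For $1\le i\le m$, gadget $i$ has two kinds of nodes. Each node $v$ carries a *label* $A(v)\subseteq (H\setminus\{z\})\cup B$.

- For each position $u$ and each set $A$ of the form $\Gamma_i\cup R(u)\cup Y$ with $Y\in\mathcal Y$, there is one node $(i,u,A)$. Its label is $A$ and its level is $1+\mathrm{depth}(u)$. Choices of $Y$ that give the same $A$ give the same node.
- For $0\le a<L$ there is an *item* $x_{i,a}$ of level $L+1$. Its label is $\Gamma_i\cup H_2\cup H_3\cup\{b_s:a\in T_s\}$.

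The gadget has the following edges.

- Join $(i,\mathrm{root},A)$ to $z$ and to all nodes of $A$.
- Join $(i,u,A)$ to $(i,u',A')$ when $u'$ is a child of $u$ and $A\subseteq A'$.
- For a leaf $a$, join $(i,a,A)$ to $x_{i,a}$ when $A\subseteq A(x_{i,a})$.
- Join $x_{i,a}$ to $x_{i,a+1}$ for $0\le a<L-1$.

The graph has $O(Ld^{15})$ nodes. A pair of items in the same gadget is called *inner*. All other pairs of nodes are *outer*.

**Lemma 2.** *Let $\ell(v)$ denote the level of $v$. The graph $G_d$ satisfies*

*(i) for every gadget node $v$, we have $dis(z,v)=\ell(v)$, and for every $w\ne z$ of level zero,*

$$dis(w,v)=\begin{cases}\ell(v),& w\in A(v),\\ \ell(v)+1,& w\notin A(v);\end{cases}$$

*(ii) $H$ resolves all outer pairs;*

*(iii) $x_{i,0}$ resolves all inner pairs of gadget $i$; and*

*(iv) $b_s$ resolves $\{x_{i,a},x_{i,a'}\}$ if and only if $T_s$ separates $\{a,a'\}$. Apart from test nodes, no node outside gadget $i$ resolves this pair.*

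*Proof.* (i) We claim that a node of level at least two has neighbors on the preceding level, and that its label is the union of their labels.

The labels of those neighbors are contained in its own by construction. For the reverse inclusion, consider $(i,u',\Gamma_i\cup R(u')\cup Y)$ and let $u$ be the parent of $u'$. This node is adjacent to $(i,u,\Gamma_i\cup R(u)\cup Y)$, and to $(i,u,\Gamma_i\cup R(u)\cup\{e\})$ for each $e\in R(u')$. These labels cover its label. For an item $x_{i,a}$, use the nodes at leaf $a$ given by $Y=\{e\}$ for all $e\in H_2$, by $Y=H_3$, and by $Y=\kappa_s\cup\{b_s\}$ for all $s$ with $a\in T_s$. This proves the claim.

It follows that $z$ reaches every gadget node $v$ by a path that increases the level at each step. Another node $w$ of level zero does so exactly when $w\in A(v)$. Each edge changes the level by at most one, and $w$ is adjacent to $z$. The formulas follow.

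(ii) A pair containing a helper is resolved by that helper. Two test nodes have different neighborhoods in $H_3$. A test node and a node of gadget $i$ are resolved by $z$, unless the latter has level one. In that case any node of $\Gamma_i$ resolves them.

For a gadget node $v$, part (i) shows that the distances to $H$ determine $\ell(v)$ and $A(v)\cap H$. The intersection with $H_1$ determines the gadget. Suppose that $v=(i,u,A)$ is not an item. The set $A\cap H_2$ consists of $R(u)$ and at most one further node. Thus $R(u)$ is the union of the pairs $\{e_k,e'_k\}$ contained in $A$, and together with the level it determines $u$. Finally, $A\cap B=\{b_s\}$ if $A\cap H_3=\kappa_s$, and $A\cap B=\emptyset$ if $A\cap H_3$ is $\emptyset$ or $H_3$. Hence $v$ is determined.

(iii) Extend $y$ to $G_d$ by giving level zero the value $0$, the node $(i,u,A)$ the value $y(u)$, and the item $x_{i,a}$ the value $a$. Each edge changes $y$ by at most one, so $dis(x_{i,0},x_{i,a})\ge a$. The path of items gives equality.

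(iv) The assertions about test nodes and helpers follow from (i). Let $v$ lie in another gadget. Every path from $v$ to $x_{i,a}$ visits level zero, so it has length at least $\ell(v)+L+1$. A path through $z$ attains this length for every $a$. $\square$

**Theorem 1.** *The worst-case approximation ratio of Algorithm 1 on connected graphs with at most $n$ nodes is $2\ln n-\Theta(\ln\ln n)$. The lower bound holds for every way of breaking ties.*

*Proof.* Algorithm 1 is the greedy Set Cover algorithm on at most $\binom n2$ elements. By [6], its ratio is at most $2\ln n-\ln\ln n+O(1)$.

For the lower bound, run it on $G_d$. By Lemma 2(ii) and (iii), the optimum is at most $m+g$. At the start of an iteration, define two quantities:

- $W$ is the number of unresolved outer pairs;
- $P$ is the number of pairs in $\{0,\dots,L-1\}$ not separated by any $T_s$ whose node $b_s$ has been selected.

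Both are non-increasing. Call a gadget *intact* if none of its nodes has been selected. By Lemma 2(iv), every gadget has at most $P$ unresolved inner pairs, and an intact gadget has exactly $P$.

Consider an iteration in which $P>0$ and at least $(1-\varepsilon)m$ gadgets are intact. Let $\Delta$ be the gain of the selected node. By Lemma 1(i) and averaging, some $T_s$ separates at least $(1+3\varepsilon)P/m$ of the $P$ pairs. Its test node resolves that many new pairs in each intact gadget. Therefore

$$\Delta\ge(1-\varepsilon)(1+3\varepsilon)P\ge(1+\varepsilon)P .$$

By Lemma 2(ii), some helper resolves at least $W/g$ new pairs, so also $\Delta\ge W/g$.

Suppose that the selected node belongs to a gadget. It resolves at most $P$ new inner pairs, because it resolves none in other gadgets. The number of new outer pairs that it resolves is thus at least

$$\Delta-P\ge\frac{\varepsilon}{1+\varepsilon}\,\Delta\ge\frac{\varepsilon}{2g}\,W .$$

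This number is positive because $\Delta>P$. So such an iteration starts with $W\ge1$ and multiplies $W$ by at most $1-\varepsilon/(2g)$.

We claim that fewer than $\varepsilon m=d^4$ gadget nodes are selected while $P>0$. Otherwise the preceding argument applies to each of the first $d^4$ such selections. Before the last of them we would have

$$1\le W\le |V(G_d)|^2\exp\Big(-\frac{\varepsilon(d^4-1)}{2g}\Big)=\exp\big(O(d)-\Omega(d^2)\big),$$

which is false for large $d$.

Consequently, as long as $P>0$, some gadget is intact and contains an unresolved pair. The algorithm cannot stop before $P=0$. By Lemma 1(ii), it selects more than $t$ test nodes. Its ratio is at least

$$\frac{t}{m+g}= 2\ln L-O(\ln d).$$

Given $n$, choose the largest $d$ with $2^dd^{16}\le n$. Then $G_d$ has at most $n$ nodes, $\ln L=\ln n-O(\ln\ln n)$, and $\ln d=O(\ln\ln n)$. $\square$

We remark that long paths are necessary. On a graph of diameter $h$, the ratio of Algorithm 1 is at most $\frac32\ln n+\frac12\ln h+O(1)$, so any family attaining $(2-o(1))\ln n$ has diameter $n^{1-o(1)}$.

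To see this, we follow Cui [5] in counting pairs that the optimum covers only once. Let $O$ be an optimal solution, with $|O|=k$. For a node $u$ and $o\in O$, at most $h$ other nodes have the same distances as $u$ to $O\setminus\{o\}$. Hence at most $Q=nkh$ pairs are resolved by only one node of $O$. When $\rho$ pairs remain, the greedy gain is therefore at least $\max\{2(\rho-Q),\rho\}/k$. The first bound gives $\rho\le2Q$ after $\lceil\frac k2\ln(n/h)\rceil$ iterations. The second shows that $\lceil k\ln(2nh)\rceil+k$ further iterations suffice.

## 4 Minimum Resolving Restrained Dominating Set

We now impose the restraint condition. It forces a node into the solution whenever all or none of its neighbors are selected. We exploit this by creating many nodes for each constraint of a hard instance. The idea of multiplying the penalty for a violated constraint is familiar from independent domination [11, 12]. Here the copies must also be resolved by few nodes, so they cannot be twins.

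### 4.1 General graphs

We begin with the algorithms.

**Lemma 3.** *In polynomial time, one can obtain*

*(i) ratio $n/\log_6 n$ for RRDS, and*

*(ii) ratio $1+2n/\ln n$ for RDS.*

*Proof.* (i) Let $D$ be resolving and dominating, with $|D|=k$. Every node lies in $N[o]$ for some $o\in D$. Its distance to each node of $D$ differs from that of $o$ by at most one. Hence $n\le k3^k\le6^k$, and it suffices to return $V$.

(ii) We generate several feasible sets, including $V$, and return the smallest. If $\gamma_r(G)>\log_2n$, then $V$ suffices. Otherwise, by trying all values, we may assume that we know $k=\gamma_r(G)\le\log_2n$. Fix an optimal solution $D^*$.

Put $q=\lceil n^{1/k}\rceil\ge2$ and call $v$ *light* if $|N[v]|\le q$. Start with $A=\emptyset$. While $|A|<k$ and some light node $v$ has $N[v]\cap A=\emptyset$, branch on which node of $N[v]$ to add to $A$. The search has at most $q^k\le2^kn\le n^2$ leaves. At one of them, $A\subseteq D^*$ and $A$ dominates all light nodes.

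Process every leaf at which all light nodes are dominated, as follows. Let $I=\{v\notin A:N(v)\subseteq A\}$. For each $v\notin A\cup I$, choose a neighbor $\pi(v)\notin A$. Give each node $u$ the weight $\omega(u)=1+|\pi^{-1}(u)|$. The total weight is at most $2n$.

We apply the standard random construction of a dominating set [19]. Select each node independently with probability $p=(\ln q)/q$, and then add all non-light nodes that this sample does not dominate. A given node lies in the resulting set $R$ with probability at most $p+(1-p)^q\le(1+\ln q)/q$. The method of conditional expectations therefore finds an outcome with

$$\omega(R)\le\frac{2n(1+\ln q)}{q}\le\frac{2n}{\ln q}\le\frac{2nk}{\ln n}.$$

Here we used $x+x^2\le e^x$ for $x\ge0$.

The set $A\cup R$ is dominating. Adding all isolated nodes of $G-(A\cup R)$ makes it restrained dominating. Every added node $v$ lies in $I$ or has $\pi(v)\in R$. At the leaf with $A\subseteq D^*$, the restraint condition also gives $I\subseteq D^*$. The solution built there has at most $k+\omega(R)\le k(1+2n/\ln n)$ nodes. $\square$

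**Lemma 4.** *Let $(X,\mathcal E)$ be a set splitting instance with $M$ sets. Let $\ell\ge3$ and $L=2^{\ell-1}\ge M$. In time polynomial in $L$ and the instance size, one can build connected split graphs $G_1$ and $G_2$, each with between $L$ and $3L+2|X|+\ell+3$ nodes, such that*

*(i) if $\mathrm{val}=0$, then $\gamma_r(G_1)$ and $\gamma_{Rr}(G_2)$ are at most $2|X|+\ell+2$, and*

*(ii) in all cases, $\gamma_r(G_1)$ and $\gamma_{Rr}(G_2)$ are at least $\mathrm{val}\cdot L/4$.*

*Proof.* Let $H=\{h_1,\dots,h_\ell\}$ be new nodes. Let $\mathcal Y$ consist of the subsets of $H$ that contain at least two of $h_1,h_2,h_3$. Then $|\mathcal Y|=L$, and any two members of $\mathcal Y$ intersect. Assign to each $Y\in\mathcal Y$ an entry $e(Y)$ of the list, so that each entry is used at least $\lfloor L/M\rfloor\ge L/(2M)$ times.

The graph $G_1$ consists of a clique on $X$ and independent nodes $a_Y$, for $Y\in\mathcal Y$, with $N(a_Y)=e(Y)$.

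The graph $G_2$ consists of a clique on $X\cup H\cup\{w,w'\}$, where $w,w'$ are new, and the following independent nodes.

| Node | Index | Neighborhood |
|---|---|---|
| $a_Y$ | $Y\in\mathcal Y$ | $Y\cup e(Y)$ |
| $b_Y$ | $Y\in\mathcal Y$ | $Y\cup\{w,w'\}$ |
| $c_Y$ | $Y\in\mathcal Y$ | $Y\cup\{w,w'\}\cup e(Y)$ |
| $p_u$ | $u\in X\cup\{w\}$ | $\{u,h_1,h_2,h_3\}$ |

Any two independent nodes of $G_2$ have a common neighbor, so $G_2$ has diameter two. It follows that two independent nodes are resolved only by themselves and by the nodes in the symmetric difference of their neighborhoods.

(i) Let $X_1$ split every set. Then $X_1$ is restrained dominating in $G_1$. Indeed, each $a_Y$ has neighbors on both sides, and each node of $X\setminus X_1$ is adjacent to $X_1$ and to some $a_Y$.

In $G_2$, take

$$D=X_1\cup H\cup\{w'\}\cup\{p_u:u\in X\cup\{w\}\}.$$

The set $H$ is dominating. Each $a_Y$ has a neighbor in $X\setminus X_1$. Every other node outside $D$ is $w$ or a neighbor of $w$, and $w$ is adjacent to each $b_Y$. So $D$ is restrained dominating.

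To see that $D$ is resolving, note that a clique node $u\notin D$ is the only node outside $D$ adjacent to $p_u$. For the nodes $a_Y,b_Y,c_Y$, the neighborhood in $H$ determines $Y$. The node $w'$ resolves $a_Y$ from the other two, and a node of $e(Y)\cap X_1$ resolves $b_Y$ from $c_Y$.

(ii) Let $D$ be feasible. At least $\mathrm{val}\cdot L/2$ sets $Y$ are such that $D\cap X$ does not split $e(Y)$. In $G_1$, each of them has $a_Y\in D$.

In $G_2$, first suppose that some $h_j$ is not in $D$. At least $L/4$ members $Y$ of $\mathcal Y$ satisfy $h_j\in Y$ and $Y\setminus\{h_j\}\in\mathcal Y$. The corresponding pairs $\{b_Y,b_{Y\setminus\{h_j\}}\}$ are disjoint. Each is resolved only by its members and $h_j$, so $|D|\ge L/4$.

Now suppose that $H\subseteq D$, and consider a set $Y$ for which $e(Y)$ is not split. If $e(Y)\subseteq D$, the restraint condition forces $a_Y\in D$. If $e(Y)\cap D=\emptyset$, the resolving condition forces $b_Y\in D$ or $c_Y\in D$. Hence $|D|\ge\mathrm{val}\cdot L/2$. $\square$

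**Theorem 2.** *Each of RDS and RRDS has a polynomial-time $O(n/\ln n)$-approximation. Even on connected split graphs, neither has a polynomial-time approximation with*

*(i) ratio $n^{1-\varepsilon}$ for a fixed $\varepsilon\in(0,1)$, unless P = NP, or*

*(ii) ratio $o(n/\ln n)$, unless Gap-ETH fails.*

*Proof.* Lemma 3 gives the algorithms.

(i) It is NP-hard to distinguish $\mathrm{val}=0$ from $\mathrm{val}\ge1/M$. Put $\sigma=|X|+M$, and apply Lemma 4 with $L$ the least power of two that is at least $\sigma^{3/\varepsilon}$. Then $n=\Theta(L)$. The optimum is $O(\sigma)$ in the first case and at least $L/(4\sigma)$ in the second. The gap is $\Omega(L/\sigma^2)=\Omega(n^{1-2\varepsilon/3})$, which exceeds $n^{1-\varepsilon}$ on large instances.

(ii) Take a 3-CNF formula with $s$ variables and $O(s)$ clauses, in which every variable occurs. Let $X$ consist of all literals and one further element $F$. For each clause, list the set formed by its literals and $F$, and also list $\{x,\bar x\}$ for each of its variables.

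The true literals of a satisfying assignment split every set. Conversely, given $X_1$, we may assume by complementation that $F\notin X_1$. Make $x$ true exactly when $x\in X_1$. A clause is then satisfied whenever all of its at most four listed sets are split. So if every assignment falsifies an $\eta$ fraction of the clauses, then $\mathrm{val}\ge\eta/4$.

Suppose that an algorithm has ratio $o(n/\ln n)$. Choose $c$ such that the construction of Lemma 4 and the algorithm together take time $O(n^c)$. Apply the lemma with $\ell=\lceil\beta s/(2c)\rceil$, where $\beta$ is the constant in Gap-ETH. For large $s$ we have $L\ge M$ and $n=\Theta(L)$.

For a satisfiable formula the optimum is $O(s)=O(\ln n)$, so the algorithm returns $o(n)$ nodes. In the other case every feasible set has at least $\eta L/16=\Omega(n)$ nodes. We have thus distinguished the two cases in time $O(2^{\beta s/2})$, contrary to Gap-ETH. $\square$

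### 4.2 Graphs of bounded degree

We need hard set splitting instances with controlled degrees and no repeated set. Degree reduction by cloning variables is standard; see [17]. We give a deterministic version with the properties that we need.

**Lemma 5.** *Fix $\theta\in(0,1/100)$ and a sufficiently large integer $L$. Consider families of distinct four-element subsets of a set of size $\nu\ge L$, in which each element lies in at least one and at most $(1+\theta)L^3$ sets. It is NP-hard to distinguish between the cases*

*(i) some subset splits every set, and*

*(ii) every subset leaves at least $(1/8-7\theta)\nu L^3/4$ sets unsplit.*

*Proof.* Start from an instance of [13] with $M$ four-element sets and with $\mathrm{val}=0$ or $\mathrm{val}\ge1/8-\theta$. Define

$$\phi(p_1,\dots,p_4)=\prod_{i=1}^4p_i+\prod_{i=1}^4(1-p_i).$$

This is the probability that a four-element set is unsplit when its elements are selected independently with probabilities $p_i$. Thus, for any assignment of probabilities to the elements of an instance, the average of $\phi$ over its list is at least its value. Also, $\phi$ is 1-Lipschitz in each coordinate on $[0,1]^4$.

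*Step 1: equal degrees.* Replace each element $x$ by the set $C_x$ of its occurrences $(x,e)$ in the list. Put an $r$-regular $\theta$-expander on $C_x$. For each entry $e=\{x_1,\dots,x_4\}$, list all $r^4$ sets obtained by choosing one expander neighbor of each $(x_i,e)$, counted with multiplicity. With $B=r^4$, the new instance has $4M$ elements and $MB$ sets, and each element lies in exactly $B$ sets. Value zero is preserved.

Given a subset of the new elements, let $p_x$ be its density in $C_x$, and let $p_{x,e}$ be its density among the neighbors of $(x,e)$. Expansion gives

$$\sum_{e\ni x}(p_{x,e}-p_x)^2\le\theta^2|C_x| .$$

So the average of $|p_{x,e}-p_x|$ over all occurrences is at most $\theta$. The unsplit fraction of the sets arising from $e$ is $\phi(p_{x_1,e},\dots,p_{x_4,e})$. Hence the value decreases by at most $4\theta$, and in the second case it is at least $1/8-5\theta$.

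*Step 2: distinct sets.* Write $[L]=\{1,\dots,L\}$. Fix a coloring $\chi:[L]^2\to[B]$ with two properties:

- each color occurs between $(1-\theta)L/B$ and $(1+\theta)L/B$ times in each row and each column;
- for all $I,J\subseteq[L]$, each color occurs at least $(|I||J|-\theta L^2)/B$ times in $I\times J$.

For large $L$, a random coloring has these properties by Hoeffding's inequality and a union bound over the rows, the columns and the $4^L$ rectangles. As $L$ is a constant, we can find $\chi$ by exhaustive search.

Each set occurs at most $B$ times in the list from Step 1. Give its copies distinct indices in $[B]$, and fix a linear order on the elements. Replace each element $u$ by clones $u^1,\dots,u^L$. Replace a set $\{u_1<u_2<u_3<u_4\}$ of index $i$ by all sets

$$\{u_1^{a_1},u_2^{a_2},u_3^{a_3},u_4^{a_4}\}\qquad\text{with }\chi(a_1,a_2)=i .$$

The resulting sets are distinct, and there are $\nu=4ML$ elements. The first property of $\chi$ gives the degree bounds. Value zero is again preserved.

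Finally, let a subset have density $p_u$ among the clones of $u$. By the second property of $\chi$, each set from Step 1 yields at least $(\phi(p_{u_1},\dots,p_{u_4})-2\theta)L^4/B$ unsplit sets. In the second case, summing over the $MB$ sets gives at least $(1/8-7\theta)ML^4=(1/8-7\theta)\nu L^3/4$. $\square$

**Theorem 3.** *For every $\varepsilon\in(0,1/16)$ and every sufficiently large fixed $\delta$, it is NP-hard to approximate RDS or RRDS within $(1/16-\varepsilon)\delta$ on connected graphs of maximum degree at most $\delta$. For both problems, returning $V$ has ratio at most $\delta+1$.*

*Proof.* Every dominating set has at least $n/(\delta+1)$ nodes, which proves the last assertion.

Fix a small $\theta>0$ and a prime $k\ge1/\theta$. Let $L$ be the largest integer with $(1+\theta)L^3+5\le\delta$. For large $\delta$, Lemma 5 applies, and

$$L^3\ge(1-2\theta)\delta,\qquad L\ge 5k/\theta,\qquad k+2\le\delta .$$

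Take an instance of Lemma 5 and form its incidence graph, with a node for each element and each set.

We identify the nodes by the superimposed code of Kautz and Singleton [18]. Divide the elements into $\lceil\nu/k^2\rceil$ blocks of size at most $k^2$, and name the elements of each block by distinct points of $\mathbb F_k^2$. For each block, add $5k$ *landmarks* $(j,c)$, where $j\in\{0,\dots,4\}$ and $c\in\mathbb F_k$. Join the element named $(a,b)$ to the five landmarks $(j,a+jb)$ of its block. Two distinct elements share at most one landmark. Finally, join all landmarks into one path.

The graph is connected and has maximum degree at most $\delta$. The number of landmarks is at most $5\nu/k+5k\le6\theta\nu$.

Suppose that $X_1$ splits every set. By complementation we may assume $|X_1|\le\nu/2$. Let $D$ consist of $X_1$ and all landmarks. Each set node has neighbors both inside and outside $D$. Each element outside $D$ is adjacent to a landmark and to a set node. So $D$ is restrained dominating.

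It is also resolving. Elements have distinct nonempty sets of adjacent landmarks, while set nodes are adjacent to no landmark. The landmarks at distance two from a set node $e$ are exactly those adjacent to its four elements. An element outside $e$ has at most four of its five landmarks among them. These landmarks therefore determine $e$. Hence

$$\gamma_r\le\gamma_{Rr}\le(1/2+6\theta)\nu .$$

In the other case, a restrained dominating set $D$ contains the node of every set that is not split by the elements in $D$. Hence

$$\gamma_{Rr}\ge\gamma_r\ge(1/8-7\theta)\nu L^3/4 .$$

The gap between the two cases is at least

$$\frac{(1/8-7\theta)(1-2\theta)}{2+24\theta}\,\delta ,$$

which exceeds $(1/16-\varepsilon)\delta$ when $\theta$ is small enough. $\square$

## 5 Conclusion

We have shown that the pair-counting greedy algorithm for Metric Dimension has worst-case ratio $2\ln n-\Theta(\ln\ln n)$. It is therefore asymptotically a factor of two worse than the algorithm of [3]. We have also shown that, unless P = NP, the logarithmic guarantee of [1] cannot be extended to restrained solutions by any polynomial-time algorithm. The achievable order is $n/\ln n$ under Gap-ETH, and it is $\delta$ for large fixed maximum degree $\delta$ unless P = NP.

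Two questions remain open. One is the leading constant in Theorem 3, which we have placed between $1/16$ and $1$. The other is whether the factor 2 of Theorem 1 persists on planar graphs or on graphs of bounded degree.
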